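# Features or Probes? The Sharp Trade-off for Zero-Shot Advantage Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot reinforcement learning prepares for an unknown reward by summarizing it in a few linear features. The Spectral Universal Advantage Features (SUAF) of Tang et al. (2026) improve on this by also reading the reward exactly at the current state. We determine how far this idea can be taken. Allow $k$ linear features and $m$ further reward evaluations, or *probes*, per decision. Over stationary MDPs with $n$ states and effective horizon $H$, the worst-case minimax squared advantage error is

$$\Theta\!\left(H\min\left\{1,\ \frac Hm,\ \frac{\log(n/k)}{m}\right\}\right)$$

for all $1\le k\le cn$ and $1\le m\le n^{1-\delta}$. For isotropic random rewards it is $\Theta(H/m)$, independently of $k$. Probes thus reduce the error in every MDP, with no assumption on the spectrum, while in the worst case even $n^{0.99}$ features save only a constant factor. The upper bound localizes the mutual information between an action and the future state. The lower bound covers adaptive probes and nonlinear readouts, and rests on an approximate rigidity theorem for sparse random matrices.

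## 1 Introduction

An agent that receives its reward only at deployment must decide beforehand what to remember about the dynamics. Successor features and forward–backward representations store a low-rank model, through which the reward enters as $k$ inner products (Barreto et al., 2017; Touati & Ollivier, 2021). Ollivier (2025) showed that the best such features for regularized policy improvement are the leading singular functions of the advantage operator.

Tang et al. (2026) observed that this operator has a spectral floor caused by the immediate reward. SUAF avoids the floor by evaluating the reward at the current state and compressing only the delayed part. They prove that it is optimal among rank-$k$ compressions of that part, on average and in the minimax sense. However, an agent that can evaluate the reward at one state can evaluate it at others. Three questions follow. Which states should it read? How much error does each evaluation remove? How many features is an evaluation worth?

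We answer these questions up to constant factors. The paper makes three contributions.

1. **An estimator for every MDP.** It reads the likely future states, samples the moderately likely ones, and spends its features on the rest. Its squared error is $O(H\log(n/k)/m)$, whereas the standard guarantee for sampling from the successor measure is $O(H^2/m)$.
2. **A matching lower bound.** It holds in two-action MDPs for every estimator that uses linear features and probes. It remains valid when $km$ is much larger than $n$.
3. **A separation of the two optimality criteria.** The average-case rate is $H/m$. It is attained by fixed probe locations and no features.

## 2 Preliminaries

### 2.1 Markov decision processes

Fix a finite MDP with at most $n$ states, action set $\mathcal A$, kernel $T$, discount $\gamma\in(0,1)$, initial law $\mu$ and reference policy $\pi$. Put $H=\gamma/(1-\gamma)$.

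Let $P$ be the state transition matrix of $\pi$, and let $d(s,a)=d_S(s)\pi(a|s)$ be its normalized discounted occupancy. Then

$$d_S=(1-\gamma)\mu+\gamma\, d_SP. \tag{1}$$

We discard states and actions of zero occupancy. The MDP is *stationary* if $\mu P=\mu$.

For a reward $r$, write $\bar r(s)=\sum_a\pi(a|s)r(s,a)$ and $C_\pi r=r-\bar r$, and let $A_r$ be the advantage function of $\pi$. The norms of $L^2(d)$ and $L^2(d_S)$ are both written $\|\cdot\|_d$, so $\|\bar r\|_d\le\|r\|_d$.

### 2.2 Delayed advantage

For a pair $x=(s,a)$ and a state $y$, define

$$p_x(y)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr\nolimits_\pi(s_t=y\mid s_0=s,a_0=a),\qquad q_s(y)=\sum_{a'}\pi(a'|s)\,p_{(s,a')}(y).$$

Put $\Delta_{xy}=p_x(y)-q_s(y)$ and $t_{xy}=p_x(y)+q_s(y)$. Then

$$A_r=C_\pi r+\mathcal D\bar r,\qquad (\mathcal Du)(x)=H\sum_y\Delta_{xy}u(y).$$

SUAF keeps $C_\pi r$ and replaces $\mathcal D$ by a truncated weighted SVD. Tang et al. measure rewards under the positive-lag marginal $\nu^{+,\pi}$. In a stationary MDP this equals $d$, so our norms agree with theirs.

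## 3 The Feature–Probe Trade-off

This section defines the estimators and states the matching bounds.

**Definition of the estimators.** A *$(k,m)$-estimator* knows the MDP and $\pi$, and may use random bits independent of $r$. It chooses $k$ linear functionals of $r$, called features.

At a pair $(s,a)$ it sees the feature values and $r(s,\cdot)$. It then makes at most $m$ adaptive probes, each returning $r(y,\cdot)$ for a state $y$ of its choice. Finally it outputs an arbitrary measurable function $\widehat A_r(s,a)$ of what it has seen. Probes are not shared between pairs.

SUAF is a $(k,0)$-estimator. Exact lookahead followed by a low-rank tail also belongs to the class, as do Monte Carlo rollouts with a feature-based control variate.

Taking infima over $(k,m)$-estimators, define

$$\mathcal E_{\max}(k,m)=\inf\sup_{\|r\|_d\le1}\mathbb E\|A_r-\widehat A_r\|_d^2,\qquad \mathcal E_{\rm avg}(k,m)=\inf\,\mathbb E_r\,\mathbb E\|A_r-\widehat A_r\|_d^2 .$$

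In the second criterion, $r$ is an isotropic Gaussian in $L^2(d)$ with $\mathbb E\|r\|_d^2=1$. For linear estimators this gives the same error as the uniform law on the sphere used by Tang et al. Throughout,

$$\Lambda=1+\log\frac n{k+1}.$$

**Guarantees in every environment.**

**Theorem 3.1 (Upper bounds).** *For every MDP and policy, every $0\le k<n$ and every $m\ge1$,*

$$\mathcal E_{\max}(0,0)\le H,\qquad \mathcal E_{\max}(k,m)\le\frac{16H\Lambda}{m},\qquad \mathcal E_{\rm avg}(0,m)\le\frac{4H}{m}.$$

*If the MDP is stationary, then also $\mathcal E_{\max}(0,m)\le4H^2/m$. All four estimators are linear and nonadaptive, and the average-case one is deterministic.*

The first bound is attained by ignoring the future, and the last by plain sampling. The two middle bounds are the new ones.

**Optimality.**

**Theorem 3.2 (Matching lower bounds).** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $\gamma\ge1/2$, $1\le k+1\le cn$ and $1\le m\le n^{1-\delta}$. There is an irreducible stationary MDP with at most $n$ states, two actions and a uniform reference policy in which*

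$$\mathcal E_{\max}(k,m)\ge cH\min\left\{1,\frac Hm,\frac\Lambda m\right\}.$$

*There is also such an MDP in which $\mathcal E_{\rm avg}(k,m)\ge cH/m$.*

Within this range, the two theorems have three consequences for the worst-case MDP.

- With $\min\{H,\Lambda\}$ probes or fewer, no estimator beats the myopic estimate $C_\pi r$ in minimax error by more than a constant factor.
- Beyond that point, minimax error $\varepsilon^2$ takes $\Theta(H\min\{H,\Lambda\}/\varepsilon^2)$ probes. The whole effect of $k$ features is to replace $n$ by $n/(k+1)$ inside a logarithm.
- Average error $\varepsilon^2$ takes $\Theta(H/\varepsilon^2)$ probes, with or without features.

## 4 Methods

We first bound the information that actions carry about a single future state, and then build the estimator.

**A local information bound.** Tang et al. relate the spectrum of $\mathcal D$ to the conditional mutual information $I(A;S^+|S)$ under weak dependence. Without that assumption, entropy telescopes along a trajectory and gives

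$$I(A;S^+|S)\le(1-\gamma)(1+\log n).$$

The next lemma refines this to one target state and one band of visitation probabilities.

**Lemma 4.1 (Information in a band).** *For every state $y$ and all $0<\alpha\le\beta$,*

$$\mathbb E_{x\sim d}\left[\frac{\Delta_{xy}^2}{\max\{\alpha,t_{xy}\}}\mathbf 1\{t_{xy}\le\beta\}\right]\le\frac{2d_S(y)}{H}\left(1+\log\frac\beta\alpha\right).$$

**The three-band estimator.** Set $h=\lceil m/2\rceil$, $\beta=2/h$ and $\alpha=\beta(k+1)/n$. Call an entry $(x,y)$

- *heavy* if $t_{xy}>\beta$,
- *middle* if $\alpha<t_{xy}\le\beta$,
- *light* if $t_{xy}\le\alpha$.

Split $\mathcal D=\mathcal D^{\rm heavy}+\mathcal D^{\rm mid}+\mathcal D^{\rm light}$ accordingly. Let $\mathcal D^{\rm light}_k$ be the rank-$k$ truncated SVD of $\mathcal D^{\rm light}:L^2(d_S)\to L^2(d)$.

At $x$, draw $Y_1,\dots,Y_h$ independently from the distribution $t_{x\cdot}/2$ and output

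$$\widehat A_r(x)=C_\pi r(x)+\big[(\mathcal D^{\rm heavy}+\mathcal D^{\rm light}_k)\bar r\big](x)+\frac{2H}{h}\sum_{i:\ (x,Y_i)\text{ middle}}\frac{\Delta_{xY_i}}{t_{xY_i}}\,\bar r(Y_i). \tag{2}$$

Since $\sum_yt_{xy}=2$, a row has at most $h-1$ heavy entries. So (2) uses at most $2h-1\le m$ probes.

**One operator for all rewards.** The minimax criterion of Tang et al. concerns a fixed operator. The randomness in (2) can be removed if the probe budget is counted over all pairs together.

**Theorem 4.2 (Sparse plus low-rank representation).** *For every MDP and policy, $0\le k<n$ and $m\ge1$, there are a matrix $R$ of rank at most $k$ and a matrix $S$ with at most $30mn|\mathcal A|$ nonzero entries such that*

$$\sup_{\|r\|_d\le1}\|A_r-C_\pi r-(R+S)\bar r\|_d^2\le\frac{1400H\Lambda}{m}.$$

## 5 Hard Environments

**Construction.** The environments of Theorem 3.2 have integer parameters $K,L,D,B$. Put

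$$\Omega=\{\pm1\}^L\times[D],\qquad \mathcal Y=\Omega\times[B].$$

For each $(i,\omega)\in[K]\times\Omega$, independently draw a uniform *hash* $(b_{i\omega},\sigma_{i\omega})\in[B]\times\{\pm1\}$. The actions are $\pm1$, and there are two kinds of states.

- **Decision states** are triples $(i,j,w)\in[K]\times[L]\times\{\pm1\}^L$. Action $a$ overwrites $w_j$ by $a$, producing a word $w'$. If $j<L$, the next state is $(i,j+1,w')$. If $j=L$, draw $l\in[D]$ uniformly, put $\omega=(w',l)$, and move to the outcome state $((\omega,b_{i\omega}),\sigma_{i\omega})$.
- **Outcome states** are pairs $(y,\sigma)\in\mathcal Y\times\{\pm1\}$. Under either action, the agent stays with probability $\gamma$ and otherwise restarts. A restart goes with equal probability to a uniform decision state with $j=1$ or to a uniform outcome state.

**Why the rate is $HL/m$.** The agent writes $L$ bits and then collects the resulting reward for about $H$ steps. We give each bit a hidden effect of size $m^{-1/2}$ on that reward, and cover the effects with unit noise. When $L\le m$, they all fit into a reward of constant norm.

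With $m$ probes, the estimator cannot resolve one such effect, so it makes squared error of order $H^2/m$ at a decision state. Decision states occupy a fraction of order $L/H$ of the time.

The main work is to show that the features cannot cancel the noise at the probed states. The random hashes prevent this (Lemma B.2).

## 6 Conclusion

Reading the reward at the current state is the first step of a trade-off whose worst-case rate we have determined. Further probes give a guarantee in every MDP, whereas features give only a logarithmic saving in the worst one. Features can still be much more useful in a particular MDP whose spectrum decays quickly.

Our upper bounds assume that the successor measure is known, as do the optimality theorems for SUAF. Our lower bounds assume linear features and rewards bounded in $L^2$. We leave open the sample complexity of learning (2), nonlinear reward encoders, and the range $m=n^{1-o(1)}$.

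## A Related Works and Discussion

**Limits of low rank.** The closest results are the optimal truncations of Ollivier (2025) and Tang et al. (2026). Zheng et al. (2026) show that exact forward–backward representations need full rank. Dubail et al. (2025) show that the successor measure is not approximately low rank, and that dropping its first lags helps under local mixing. Chai & Fan (2024) estimate kernels that are assumed to be sparse plus low rank. Theorem 4.2 needs no mixing or structural assumption. We know of no earlier lower bound for advantage estimators that combine features with freely placed probes.

| Estimator | Features, probes | Squared error for $\Vert r\Vert_d\le1$, stationary MDP |
|---|---|---|
| SUAF | $k,\ 0$ | $\sigma_{k+1}(\mathcal D)^2$, which is $\Theta(H)$ in the worst MDP |
| Sampling | $0,\ m$ | $O(H^2/m)$ |
| Estimator (2) | $k,\ m$ | $O(H\Lambda/m)$ |
| Any estimator, worst MDP | $k,\ m$ | $\Omega(\min\{H,\ H^2/m,\ H\Lambda/m\})$ |

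**Sampling and information.** The quadratic cost of sampling from precomputed walk distributions is standard; see, for example, Andoni et al. (2019). Weighting a future reward by its relevance to the action is the idea of hindsight credit assignment (Harutyunyan et al., 2019). Arumugam et al. (2021) study credit through conditional mutual information. Entrywise matrix sampling goes back to Achlioptas & McSherry (2007).

Bounding the variation of conditional laws by a telescoping entropy is also classical (Neyman, 2013; Benjamini et al., 2015). Lemma 4.1 applies that idea to a truncated entropy, which is what couples the rank to the number of probes.

**Rigidity.** Distance from sparse plus low-rank matrices is Valiant's (1977) notion of rigidity. Its relation to data structures is developed by Dvir et al. (2019) and Natarajan Ramamoorthy & Rashtchian (2020). Sign-pattern counting proves rigidity of dense random matrices (see Alman & Williams, 2017).

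We need an approximate version for sparse matrices that loses no logarithm. The two summands may have arbitrarily large entries that cancel, a phenomenon studied by Tanner et al. (2018). Lemma B.1 handles this difficulty.

Our hashes are those of CountSketch (Charikar et al., 2002). The treatment of adaptivity under a Gaussian prior follows Traub et al. (1988).

## B Theory Proofs

| Statement | Proof |
|---|---|
| Lemma 4.1 | B.2 |
| Theorem 3.1 | B.3 |
| Theorem 4.2 | B.4 |
| Theorem 3.2 | B.5–B.8 |

### B.1 Cited results

Let $\operatorname{dist}_\ell(X)$ be the Frobenius distance from $X$ to the matrices of rank at most $\ell$. It satisfies

$$\operatorname{dist}_{\ell+\ell'}(X+X')\le\operatorname{dist}_\ell(X)+\operatorname{dist}_{\ell'}(X'),\qquad \operatorname{dist}_\ell(XY)\le\operatorname{dist}_\ell(X)\|Y\|_{\rm op}.$$

We use three published results.

**(T1)** (Kyng et al., 2020, Theorem 1.4.) Let $\xi_e$ be finitely many independent real random variables with finite support, and let $u_e$ be vectors. Some outcome satisfies

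$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^\top\Big\|_{\rm op}\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\Big\|_{\rm op}^{1/2}.$$

**(T2)** (Guruswami & Sinop, 2012, Theorem 1.1.) Let $j\ge\ell\ge1$, and let $X$ have at least $j$ columns. There are $j$ columns such that the projection $\Pi$ onto the orthogonal complement of their span satisfies

$$\|\Pi X\|_F^2\le\frac{j+1}{j+1-\ell}\operatorname{dist}_\ell(X)^2.$$

**(T3)** (Warren, 1968, in the form given by Goldberg & Jerrum, 1995.) A list of $s\ge t$ real polynomials of degree at most $g$ in $t$ variables takes at most $(8egs/t)^t$ sign patterns in $\{-1,0,1\}^s$.

### B.2 Proof of Lemma 4.1

**Step 1: Telescoping.** Let $\phi$ be concave and nondecreasing on $[0,1]$, with $\phi(0)=0$. The Bellman equation for $p$ is

$$p_{(s,a)}(y)=\sum_{s'}T(s'|s,a)\big[(1-\gamma)\mathbf 1\{s'=y\}+\gamma q_{s'}(y)\big].$$

Monotonicity and concavity give

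$$\phi(p_{(s,a)}(y))\ge\gamma\sum_{s'}T(s'|s,a)\phi(q_{s'}(y)).$$

Averaging over $d$ and using (1), we get

$$\mathbb E_d\big[\phi(q_s(y))-\phi(p_x(y))\big]\le(1-\gamma)\,\mathbb E_{s\sim\mu}\,\phi(q_s(y)). \tag{3}$$

Taking $\phi(u)=u\log(e/u)$ and summing over $y$ gives the mutual information bound quoted in Section 4.

**Step 2: A truncated entropy.** Now define $\phi$ by $\phi(0)=0$ and

$$\phi'(u)=\int_{\min\{u,\beta\}}^\beta\frac{dz}{\max\{\alpha,z\}}.$$

Then $\phi(u)\le(1+\log(\beta/\alpha))u$. Also, by (1), $\mathbb E_\mu q_s(y)=(d_SP)(y)\le d_S(y)/\gamma$. So the right side of (3) is at most $(1+\log(\beta/\alpha))\,d_S(y)/H$.

Write $p=p_x(y)$, $q=q_s(y)$ and $t=p+q$. If $t\le\beta$, then $-\phi''\ge1/\max\{\alpha,t\}$ between $p$ and $q$. Together with concavity, this gives

$$\phi(q)+\phi'(q)(p-q)-\phi(p)\ge\frac{(p-q)^2}{2\max\{\alpha,t\}}\mathbf 1\{t\le\beta\}.$$

The term $\phi'(q)(p-q)$ has mean zero over $a\sim\pi(\cdot|s)$. Averaging over $d$ and applying (3) proves the lemma. ∎

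### B.3 Proof of Theorem 3.1

**No probes.** This is the Bellman variance computation that Tang et al. use in their transfer bound. Let $V=\bar r+\gamma PV$ be the value function, so that $\mathcal D\bar r=\gamma C_\pi TV$. By Jensen's inequality and (1),

$$\|\mathcal D\bar r\|_d^2\le\gamma^2\,\mathbb E_{d_SP}V^2-\gamma^2\|PV\|_d^2\le\gamma\|V\|_d^2-\|V-\bar r\|_d^2\le H\|\bar r\|_d^2 .$$

The last step maximizes a quadratic in $V$.

**Small entries.** For any threshold $\alpha>0$, let $\mathcal D^{\le\alpha}$ keep the entries with $t_{xy}\le\alpha$. Lemma 4.1 with $\beta=\alpha$ bounds its Hilbert–Schmidt norm:

$$\|\mathcal D^{\le\alpha}\|_{\rm HS}^2=H^2\sum_y\frac{\mathbb E_d[\Delta_{xy}^2\mathbf 1\{t_{xy}\le\alpha\}]}{d_S(y)}\le2H\alpha n', \tag{4}$$

where $n'\le n$ is the number of states.

**Average case.** Read the fewer than $m$ entries of each row with $t_{xy}>2/m$, and ignore the rest. The map $r\mapsto\bar r$ is an orthogonal projection in $L^2(d)$. The average error is therefore $\|\mathcal D^{\le2/m}\|_{\rm HS}^2/\dim L^2(d)$, which is at most $4H/m$ by (4).

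**Minimax case.** Let $\|r\|_d\le1$. The bias of (2) is $(\mathcal D_k^{\rm light}-\mathcal D^{\rm light})\bar r$. By (4), its squared norm is at most

$$\sigma_{k+1}(\mathcal D^{\rm light})^2\le\frac{2H\alpha n}{k+1}=\frac{4H}h. \tag{5}$$

By Lemma 4.1, the variance averaged over $d$ is at most

$$\frac{2H^2}{h}\sum_y\bar r(y)^2\,\mathbb E_d\Big[\frac{\Delta_{xy}^2}{t_{xy}}\mathbf 1\{\alpha<t_{xy}\le\beta\}\Big]\le\frac{4H\Lambda}h .$$

The sum of the two bounds is at most $16H\Lambda/m$.

**Plain sampling.** Use $m$ samples and treat every entry with $t_{xy}>0$ as middle. We have $\Delta_{xy}^2/t_{xy}\le t_{xy}$, and stationarity gives $\mathbb E_dt_{xy}=2d_S(y)$. The estimator is unbiased, with averaged variance at most $4H^2/m$. ∎

### B.4 Proof of Theorem 4.2

Keep the heavy entries and take $R=\mathcal D^{\rm light}_k$. In orthonormal coordinates, a middle entry $e=(x,y)$ of $\mathcal D$ equals

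$$W_e=H\sqrt{d(x)/d_S(y)}\,\Delta_{xy}.$$

**Step 1: Sampling weights.** Put $\Gamma=4H\Lambda/h$ and $\rho^0_e=ht_{xy}/2$. The weights $\rho^0_e$ sum to at most $h$ in each row. By Lemma 4.1, the quantities $W_e^2/\rho_e^0$ sum to at most $\Gamma$ in each column. Let $\Gamma_x$ be their sum in row $x$, so that $\sum_x\Gamma_x\le n\Gamma$.

Set $\rho_e=\rho_e^0(1+\Gamma_x/\Gamma)$. Then every row sum and every column sum of $W_e^2/\rho_e$ is at most $\Gamma$, and

$$\sum_e\rho_e\le Z:=2hn|\mathcal A|.$$

Keep exactly the at most $Z$ entries with $\rho_e\ge1$. Sums below run over the other middle entries. By Cauchy–Schwarz, the $|W_e|$ sum to at most $\sqrt{\Gamma Z}$ in any row or column, and to at most $\sqrt{n\Gamma Z}\le Z\sqrt\Gamma$ overall.

**Step 2: Rounding.** Independently, let $\xi_e=1/\rho_e$ with probability $\rho_e$, and $\xi_e=0$ otherwise. Put $\lambda=\sqrt\Gamma/Z$. In a space with one coordinate for each row, one for each column, and an extra coordinate $0$, define

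$$u_e=\sqrt{|W_e|}\,\big(\mathbf e_x+\operatorname{sgn}(W_e)\mathbf e_y\big)+\sqrt{\lambda\rho_e}\,\mathbf e_0 .$$

Then

$$\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\preceq\frac{3(2|W_e|+\lambda\rho_e)}{\rho_e}\Big(|W_e|\mathbf e_x\mathbf e_x^\top+|W_e|\mathbf e_y\mathbf e_y^\top+\lambda\rho_e\mathbf e_0\mathbf e_0^\top\Big).$$

By Step 1, the right sides sum to a diagonal matrix with entries at most $9\Gamma$. So (T1) gives an outcome with

$$\Big\|\sum_e(\xi_e-1)u_eu_e^\top\Big\|_{\rm op}\le12\sqrt\Gamma.$$

The row–column block shows that replacing $W_e$ by $\xi_eW_e$ costs at most $12\sqrt\Gamma$ in operator norm. The $(0,0)$ entry shows that at most $13Z$ of the $\xi_e$ are nonzero.

Thus $S$ has at most $hn|\mathcal A|+14Z=29hn|\mathcal A|$ nonzero entries. Including (5), the squared error is at most $(13\sqrt\Gamma)^2\le1352H\Lambda/m$. ∎

### B.5 Approximate rigidity

In this subsection, $100\le N\le n$, $1\le m\le M\le n$ and $\ell=\lfloor N/100\rfloor$. Call an $N\times M$ matrix *simple* if it equals $S+R$, where $S$ has at most $m$ nonzero entries per row and $\operatorname{rank}R\le\ell$. The entries of $S$ and $R$ are unrestricted.

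**Lemma B.1 (A net modulo low rank).** *Let $\mathcal U$ be any set of simple matrices of Frobenius norm at most $n$. There is a subset $\mathcal U^*\subseteq\mathcal U$ of size at most $n^{18Nm}$ such that every $U\in\mathcal U$ has some $U^*\in\mathcal U^*$ with $\operatorname{dist}_{4\ell}(U-U^*)\le3n^{-3}$.*

*Proof.* Fix a decomposition $U=S+R$ for each $U\in\mathcal U$, and put

$$F(S)=(I+n^{-6}SS^\top)^{-1}S.$$

This map replaces each singular value $\sigma$ of $S$ by $\sigma/(1+n^{-6}\sigma^2)$. The new value is at most $n^3$, and it differs from $\sigma$ by at most $n^{-6}\sigma^3$. Since $S=U-R$, we have $\sum_{i>\ell}\sigma_i(S)^2\le n^2$. Hence $\operatorname{dist}_\ell(S-F(S))\le n^{-3}$, and so

$$\operatorname{dist}_{2\ell}(U-F(S))\le n^{-3}. \tag{6}$$

For each $S$, choose $m$ positions in every row that contain its support. There are at most $n^{Nm}$ possible choices.

For a fixed choice, each entry of $F(S)$ is a ratio of polynomials of degree at most $2N$ in $Nm$ variables. The denominator $\det(I+n^{-6}SS^\top)$ is positive. Compare every entry of $F(S)$ with every multiple of $n^{-4}$ in $[-n^3,n^3]$. These comparisons are the signs of at least $Nm$ and at most $3n^9$ polynomials of degree at most $2N$. By (T3), they have at most $(48en^9)^{Nm}\le n^{17Nm}$ outcomes.

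Keep one element of $\mathcal U$ for each choice of positions and each outcome that occurs. If $U^*=S^*+R^*$ represents $U$, then the entries of $F(S)$ and $F(S^*)$ differ by at most $n^{-4}$. So $\|F(S)-F(S^*)\|_F\le n^{-3}$. Applying (6) to both $U$ and $U^*$ finishes the proof. ∎

**Lemma B.2 (Approximate rigidity).** *Let $G\in[-1,1]^{N\times M}$ have independent random rows $g_v$. Suppose that, for some $2\le B\le n$ and all $v$,*

$$\mathbb E\,e^{\langle u,g_v\rangle}\le\exp\big(2\|u\|^2/\log B\big)\qquad\text{for all }u\in\mathbb R^M. \tag{7}$$

*Let $0<\theta\le\log B/(700\log n)$. With probability at least $1-n^{-100}$, every simple $U$ with $\|U\|_F^2\le\theta N/m$ satisfies*

$$\operatorname{dist}_\ell(I-UG^\top)\ge\sqrt N/10 .$$

*Proof.* Let $\mathcal U^*$ be the net from Lemma B.1 for this set of matrices $U$. It does not depend on $G$.

**Step 1: A violation has a witness in the net.** Suppose $U$ violates the conclusion. Let $U^*$ represent it, and put $X=I-U^*G^\top$. Since $\|G\|_{\rm op}\le n$,

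$$\operatorname{dist}_{5\ell}(X)\le\sqrt N/10+3n^{-2}\le\sqrt N/9.$$

By (T2), there is a set $J$ of $10\ell\le N/10$ columns with $\|\Pi X\|_F\le\sqrt{2N}/9\le\sqrt N/6$. Here $\Pi$ projects onto the orthogonal complement of those columns.

We have $\operatorname{tr}\Pi\ge N-|J|$ and $\Pi_{vv}\le1$. Therefore

$$\sum_{v\notin J}(\Pi U^*G^\top)_{vv}=\sum_{v\notin J}\big(\Pi_{vv}-(\Pi X)_{vv}\big)\ge N-2|J|-\sqrt N\,\|\Pi X\|_F\ge\frac N2. \tag{8}$$

**Step 2: Each witness is unlikely.** Fix $U^*$ and $J$, and condition on $(g_v)_{v\in J}$. Column $v$ of $X$ is $\mathbf e_v-U^*g_v$, so this conditioning determines $\Pi$.

Let $u_v$ be row $v$ of $\Pi U^*$. The left side of (8) is $\sum_{v\notin J}\langle u_v,g_v\rangle$. The $u_v$ are now fixed, and $\sum_v\|u_v\|^2\le\theta N/m$. By independence, (7) and Chernoff's bound, (8) has probability at most

$$\exp\left(-\frac{(N/2)^2\log B}{8\theta N/m}\right)=\exp\left(-\frac{Nm\log B}{32\theta}\right)\le n^{-21Nm}.$$

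There are at most $n^{18Nm}2^N$ pairs $(U^*,J)$, so a union bound completes the proof. ∎

The factor $\log B$ in (7) will come from the sparsity of $G$. It cancels the factor $\log n$ in the logarithm of the size of the net.

### B.6 Choice of the environment

**Parameters.** Put

$$\theta=\frac{\delta}{2100},\qquad C_1=\left\lceil\frac{4096}{\theta^2}\right\rceil,\qquad L_*=\Big\lfloor\min\Big\{m,\ H,\ \frac\delta2\log_2\frac n{k+1}\Big\}\Big\rfloor .$$

We take $c$ small in terms of $\delta$. This makes both $n$ and $n/(k+1)$ large, and in particular $L_*\ge1$. For any $1\le L\le L_*$, set

$$D=C_1m,\qquad B=\Big\lfloor\frac{n}{3D2^L}\Big\rfloor,\qquad K=\Big\lfloor\frac{Bm}{L}\Big\rfloor .$$

The number of states is $KL2^L+2DB2^L\le3DB2^L\le n$.

Since $m2^L\le n^{1-\delta/2}$, we have $B\ge n^{\delta/3}\ge2$. Each of the two floors loses at most a factor $2$, and $L2^L\le4^L\le(n/(k+1))^\delta$. So, for small $c$,

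$$KL2^L\ge\frac n{12C_1},\qquad K\ge200(k+1). \tag{9}$$

**Stationary law.** The chain is irreducible, and we let $\mu$ be its stationary law. The mean time between restarts is $L/2+H+1$. By symmetry, all decision states have the same mass. Since $1\le L\le H$, their total mass is

$$\frac{L}{L+2H+2}\ge\frac L{5H}. \tag{10}$$

The mass of an outcome state is at most the probability that it is the outcome reached after a restart.

**Advantages.** For $z\in\mathbb R^{\mathcal Y}$, let $r_z$ be zero at decision states and $\sigma z_y$ at the outcome state $(y,\sigma)$. A probe of $r_z$ reveals at most one coordinate of $z$.

A *node* of layer $j$ is a pair $v=(i,w_{<j})$. Put $\chi_{i\omega}=\sigma_{i\omega}\mathbf e_{(\omega,b_{i\omega})}\in\mathbb R^{\mathcal Y}$ and

$$g_v=\sum_{\omega=(w',l):\ w'_{<j}=w_{<j}}w'_j\,\chi_{i\omega},\qquad D_j=\|g_v\|^2=D2^{L-j+1}.$$

For fixed $i$, the vectors $g_v$ form a Haar system and are orthogonal.

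Under $r_z$, the value of $(y,\sigma)$ is $\sigma z_y/(1-\gamma^2)$ plus a constant. After action $a$ at $(i,j,w)$, the final word is uniform among those with prefix $(w_{<j},a)$. Hence

$$A_{r_z}((i,j,w),a)=a\,\kappa_j\frac{\langle g_v,z\rangle}{D_j},\qquad\kappa_j=\frac{\gamma^{L-j+1}}{1-\gamma^2}\ge\frac H6 . \tag{11}$$

The inequality uses $\gamma^L\ge\gamma^H\ge1/e$.

**Rigidity of each layer.** Let $G_j$ have the $N_j=K2^{j-1}$ vectors $g_v$ of layer $j$ as rows. These rows use disjoint sets of hashes, so they are independent. Their entries lie in $\{0,\pm1\}$.

For every real $u$,

$$1+\frac{\cosh u-1}B\le\exp\big(2u^2/\log B\big).$$

Indeed, if $|u|\ge\frac12\log B$, the left side is at most $e^{|u|}$. Otherwise it is at most $1+u^2/(2\sqrt B)$.

The moment generating function of one $\chi_{i\omega}$ at a vector $u$ is

$$\frac1B\sum_b\cosh u_{(\omega,b)}\le\prod_b\Big(1+\frac{\cosh u_{(\omega,b)}-1}B\Big).$$

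Multiplying over $\omega$ gives (7). Since $B\ge n^{\delta/3}$, Lemma B.2 applies to every $G_j$ with our value of $\theta$.

**A random reward.** Let

$$z=\xi+m^{-1/2}\sum_v\zeta_vg_v,$$

where $v$ runs over the nodes of all layers and all $\xi_y,\zeta_v$ are independent standard Gaussians. Given the hashes,

$$\operatorname{Var}z_{(\omega,b)}=1+\frac Lm\,\#\{i:b_{i\omega}=b\}.$$

Recall that $KL\le Bm$ and $L\le m$. Averaged over the hashes, this variance is at most $2$ at a fixed coordinate, and at most $3$ at the coordinate $(\omega,b_{i\omega})$. By the bound on outcome masses, $\|r_z\|_d^2$ has mean at most $3$ over the hashes and $z$.

For a node $v$ of layer $j$, put $\eta_v=\sqrt m\langle g_v,z\rangle/D_j-\zeta_v$. Then

$$\mathbb E_z\eta_v^2=\frac m{D_j}+\frac1{D_j^2}\sum_{v'\ne v}\langle g_v,g_{v'}\rangle^2. \tag{12}$$

For $i'\ne i$, the products $\langle\chi_{i\omega},\chi_{i'\omega}\rangle$ are independent over $\omega$, with mean $0$ and variance $1/B$. Each $\omega$ occurs in $L$ nodes with index $i'$. So the mean of (12) over the hashes is at most

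$$\frac m{D_j}+\frac{KL}{BD_j}\le\frac{2m}{D_j}\le\frac1{C_1}.$$

By Markov's inequality and a union bound, **we can fix the hashes** so that the conclusion of Lemma B.2 holds for every $G_j$ and

$$\mathbb E_z\|r_z\|_d^2\le12,\qquad\mathbb E_x\mathbb E_z\,\eta_{v(x)}^2\le4/C_1 . \tag{13}$$

Here $x$ is a uniform decision state–action pair and $v(x)$ is its node.

### B.7 Proof of Theorem 3.2: minimax case

Take $L=L_*$ and $\lambda^2=192/\theta$. Run an arbitrary $(k,m)$-estimator on $r=r_z/\lambda$, and condition on its random bits. Its features are then inner products of $z$ with vectors spanning a space $\mathcal V$ of dimension at most $k$.

**Step 1: Posterior variance.** Consider a decision pair with node $v$ in layer $j$, and condition on the $\zeta_{v'}$ of all other layers. The estimator then observes linear functionals of $z'=\xi+m^{-1/2}G_j^\top\zeta$, where $\zeta$ collects the variables of layer $j$.

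The event that the estimator probes a given sequence of coordinates is determined by the features and by those coordinates. Hence, given the whole transcript, the law of $\zeta_v$ is the Gaussian obtained by treating the probed set $\mathcal T$ as fixed. Its variance is

$$\min_{u\in\mathcal V+\mathbb R^{\mathcal T}}\mathbb E\big(\zeta_v-\sqrt m\langle u,z'\rangle\big)^2=\min_{u\in\mathcal V+\mathbb R^{\mathcal T}}\Big(m\|u\|^2+\|G_ju-\mathbf e_v\|^2\Big).$$

Let $\psi_v\in[0,1]$ be the minimum of this quantity over all sets with $|\mathcal T|\le m$, and let $u_v$ attain it. By (9), the matrix $U$ with rows $u_v$ is simple. Lemma B.2 gives

$$\sum_v\psi_v=m\|U\|_F^2+\|I-UG_j^\top\|_F^2\ge\min\{\theta,1/100\}N_j=\theta N_j .$$

So in each layer, at least a fraction $\theta/2$ of the nodes have $\psi_v\ge\theta/2$.

**Step 2: The estimator misses the hidden effect.** At a pair $x$ with action $a$ in layer $j$, put $\widehat\zeta=a\lambda\sqrt m\,\widehat A_r(x)/\kappa_j$. A Gaussian of variance at least $\theta/2$ gives mass less than $1/2$ to any interval of length $\sqrt\theta/2$. Therefore

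$$\Pr\big(|\widehat\zeta-\zeta_{v(x)}|\ge\sqrt\theta/4\big)\ge\theta/4,$$

where the probability is over a uniform decision pair $x$, the reward and the random bits.

**Step 3: From hidden effects to advantages.** By (13), each of the events $\|r\|_d>1$ and $|\eta_{v(x)}|>\sqrt\theta/8$ has probability at most $\theta/16$. By (11),

$$|\widehat A_r(x)-A_r(x)|=\frac{\kappa_j}{\lambda\sqrt m}\,\big|\widehat\zeta-\zeta_{v(x)}-\eta_{v(x)}\big|.$$

It follows that

$$\Pr\left(\|r\|_d\le1\ \text{ and }\ |\widehat A_r(x)-A_r(x)|\ge\frac{H\sqrt\theta}{48\lambda\sqrt m}\right)\ge\frac\theta8. \tag{14}$$

Together with (10), this gives

$$\mathcal E_{\max}(k,m)\ge\frac{L_*}{5H}\cdot\frac\theta8\cdot\frac{H^2\theta}{48^2\lambda^2m}.$$

The constants $\theta$ and $\lambda$ depend only on $\delta$, and $L_*\ge(\delta/8)\min\{m,H,\Lambda\}$. This proves the minimax bound. ∎

**Remark (Tightness of Theorem 4.2).** The same lower bound holds for fixed operators $R+S$ with $\operatorname{rank}R\le k$ and at most $60mn$ nonzero entries in $S$. Use the construction with $\delta/2$ in place of $\delta$ and $m'=C_2m$ in place of $m$. By (9), for a large constant $C_2$, at most a fraction $\theta/16$ of the decision rows of $S$ have more than $m'$ entries. Setting all rows with more than $m'$ entries to zero gives a $(k,m')$-estimator. By (14), the original operator then has the stated error with probability at least $\theta/16$. Hence Theorem 4.2 is tight in the range of Theorem 3.2 whenever $\Lambda\le\min\{H,m\}$.

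### B.8 Proof of Theorem 3.2: average case

Take $L=1$, and write $G=G_1$, $N=K$ and $W=G/D_1$, where $D_1=2C_1m$. By (9), $N\ge n/(24C_1)$.

**Step 1: Extracting a reward of the form $r_z$.** Under the isotropic prior, the values $r(s,a)$ are independent centered Gaussians with variance at least $1/(n\,d_S(s))$.

Call $y\in\mathcal Y$ *crowded* if its two outcome states have total mass greater than $200/N$. Fewer than $N/200$ coordinates are crowded. For any other $y$, the four associated reward values have variance at least

$$\frac N{200n}\ge4\varrho,\qquad\text{where }\varrho=\frac1{19200\,C_1}.$$

Let $z$ now have independent $\mathcal N(0,\varrho)$ entries at uncrowded coordinates and zeros elsewhere. The covariance of $r_z$ is dominated by that of $r$. So we may write $r=r_z+r'$ with $r'$ an independent Gaussian.

Condition on $r'$ and on the random bits. Let $\mathcal V'$ be spanned by the feature vectors and the crowded coordinates. Its dimension is at most $k+N/200\le N/100$.

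As in B.7, the posterior variance of $A_r(x)$ at a decision pair with node $v$ is at least

$$\kappa_1^2\,\varrho\ \min_{|\mathcal T|\le m}\ \min_{u\in\mathcal V'+\mathbb R^{\mathcal T}}\|g_v/D_1-u\|^2 .$$

The minimizers are the rows of a simple matrix $U$. By (10) and (11), the conditional average error is at least

$$\frac{H\varrho}{180N}\,\|W-U\|_F^2. \tag{15}$$

**Step 2: Applying rigidity.** We claim that $\|W-U\|_F^2\ge N/(40000D_1)$. Suppose not. Since $\|W\|_F^2=N/D_1$, we then have

$$\|U\|_F^2\le4N/D_1\le\theta N/m.$$

Next, $\sigma_{\ell+1}(G)^2\le ND_1/(\ell+1)\le100D_1$. Therefore

$$\operatorname{dist}_\ell\big((W-U)G^\top\big)\le\|W-U\|_F\,\sigma_{\ell+1}(G)<\sqrt N/20.$$

Finally, (12) and (13) give $\|I-WG^\top\|_F^2\le4N/C_1\le N/400$.

Adding the last two bounds gives $\operatorname{dist}_\ell(I-UG^\top)<\sqrt N/10$, which contradicts Lemma B.2. This proves the claim. Substituting it into (15) gives $\mathcal E_{\rm avg}(k,m)\ge cH/m$. ∎
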